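\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LPQ}{\ensuremath{\mathrm{LPQ}^{\supset,\mathsf{F}}}}
\newcommand{\FOCL}{\ensuremath{\mathrm{FOCL}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\sn}{{\sim}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Bd}{\mathrm{Bd}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\emb}[1]{[\![#1]\!]}

\title{The Limits of Maximal Paraconsistency in First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The propositional fragment of the paraconsistent logic \LPQ\ is maximal,
both absolutely and relative to classical logic. This paper determines how
far these two properties extend to the first-order level. Logics are taken
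to be closed under substitution and under the usual natural deduction rules
for conjunction, disjunction, implication, and the quantifiers. Nothing is
assumed about negation. It is shown that a recursively enumerable logic of
this kind has neither property, unless a contradiction entails a fixed
finite bound on the number of distinguishable individuals. Forbidding a
recursively enumerable set of unwanted inferences does not restore
maximality. Over a relational signature, all maximal extensions of \LPQ\
are determined. Those that impose no bound are $\Pi^0_1$-complete in the
absolute case and complete for differences of recursively enumerable sets
in the relative case. Three examples show that the negative result is
sharp. It fails for a co-recursively enumerable set of forbidden
inferences, it fails for a logic of low Turing degree, and it fails for a
decidable logic without implication.

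\smallskip\noindent
\textbf{Mathematics Subject Classification:}
Primary 03B53; Secondary 03B50, 03D35
\end{abstract}

\section{Introduction}

A logic is called paraconsistent if a formula and its negation do not, in
that logic, jointly entail everything. Paraconsistency is obtained by
giving up part of classical logic, and it is customary to ask that as
little as possible is given up. This request has two precise forms. The
absolute form says that no proper extension of the logic is paraconsistent.
The relative form says that adding any missing classical theorem yields
classical logic. Both are part of the definition of an ideal paraconsistent
logic given by Arieli, Avron, and Zamansky~\cite{AAZ11}.

In~\cite{Mid20}, Middelburg studies \LPQ, the expansion of Priest's
first-order logic LPQ~\cite{Pri79} by implication and falsity, which is
essentially the logic CLuNs of~\cite{BC04}. He embeds it into classical
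logic and lists its desirable properties. Most of them are stated for the
full logic, but the two maximality properties, (c) and~(d) in his list, are
stated for the propositional fragment only. The subject of the present
paper is whether this restriction can be removed.

For \LPQ\ itself there is a simple obstacle, analogous to the well-known
Post-incompleteness of classical predicate logic. The schema
\[
(p \wedge \neg p) \supset \forall x \forall y\; x = y
\]
is classically valid and unprovable in \LPQ, and the one-element structures
show that adding it preserves paraconsistency. This leaves two hopes. Some
other first-order logic might be maximal without making contradictions
bound the domain. Alternatively, maximality might return once extensions
with such unwanted consequences are disregarded.

The main result, Theorem~\ref{thm-main}, rules out both for all logics that
are closed under substitution and under the rules for $\wedge$, $\vee$,
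$\supset$, $\forall$, and $\exists$, whatever their negation. Suppose that
such a logic is recursively enumerable (r.e.) and \emph{unbounded}, which
means that a contradiction entails no finite bound on the number of
individuals. Suppose also that an r.e.\ set of sequents outside the logic
is declared forbidden. Then infinitely many mutually independent classical
theorems can be added while the logic remains paraconsistent, unbounded,
and free of forbidden sequents.

The remaining results concern a relational signature and show where the
boundary lies.
\begin{itemize}
\item
In each of the two senses, \LPQ\ has countably many maximal extensions.
They are listed, and the complexity of the unbounded ones is determined
(Theorems~\ref{thm-class} and~\ref{thm-compl}).
\item
One natural co-r.e.\ set of forbidden sequents does restore maximality,
provided that equality is two-valued or absent (Theorem~\ref{thm-cons}).
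\item
An oracle computes an unbounded, absolutely maximal logic in the language
of \LPQ\ iff it computes a completion of Peano arithmetic
(Theorem~\ref{thm-pa}).
\item
Priest's LPQ, which lacks implication, has a decidable, unbounded,
absolutely maximal extension (Theorem~\ref{thm-lpq}).
\end{itemize}

The earlier maximality theorems for paraconsistent logics known to me are
propositional; see, for example, \cite{AAZ11,CM02,CEGG19}. Several tools
used below come from classical logic. Theorem~\ref{thm-main} combines
Trakhtenbrot's inseparability theorem~\cite{Tra53} with a self-referential
construction in the manner of Mostowski~\cite{Mos61} and
Kripke~\cite{Kri62}. The maximal logics are obtained as the sets of
schemata valid in a fixed structure. For classical theories, such sets and
their decision problems were studied by Yavorsky~\cite{Yav97}.

The paper is organized as follows. The notions of logic, maximality, and
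boundedness are fixed first (Section~\ref{sect-logics}). Next, the negative
result is proved (Section~\ref{sect-main}). After that, the maximal
extensions of \LPQ\ are determined (Section~\ref{sect-class}) and the three
examples are constructed (Section~\ref{sect-sharp}). Some remarks close the
paper (Section~\ref{sect-concl}).

\section{Logics and Maximality}
\label{sect-logics}

This section fixes the setting. First, substitutions and logics are
defined. Next, the facts about \LPQ\ that are needed are recalled. Then,
the maximality properties are formulated for first-order logics.

\subsection{Formulas and substitution}

The signature consists of countably infinitely many predicate symbols of
each arity $n \geq 0$. The letters $p$ and $q$ denote two fixed symbols of
arity $0$, and $\pi$ abbreviates $p \wedge \neg p$. Formulas are built with
$\neg$, $\wedge$, $\vee$, $\supset$, $\forall$, $\exists$, equality, and
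the falsity constant $\F$. Formulas that differ only in the names of bound
variables are identified. We write $\sn A$ for $A \supset \F$. A formula is
\emph{pure} if it contains no predicate symbols. Equality does not count as
a predicate symbol.

In Section~\ref{sect-main}, the language may lack equality or $\F$ and may
have finitely many further connectives. Other changes of language are
announced where they are made.

A \emph{substitution} $\sigma$ assigns to each $n$-ary predicate symbol $P$
a formula $\sigma P$ with distinguished variables $z_1,\ldots,z_n$. Any
other free variables of $\sigma P$ are called \emph{parameters}. The
\emph{instance} $\sigma A$ is obtained by replacing each atomic formula
$P(\vec x)$ in $A$ by $(\sigma P)(\vec x)$, renaming bound variables to
avoid capture.

\subsection{Logics}

A \emph{sequent} has the form $\Gamma \vdash A$, with $\Gamma$ a finite set
of formulas. The \emph{positive rules} are the axiom $\Gamma, A \vdash A$,
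weakening, cut, replacement of free variables by variables, and the usual
sequent-style natural deduction rules for $\wedge$, $\vee$, $\supset$,
$\forall$, $\exists$, $=$, and $\F$, as far as these symbols are present.
The latter are the introduction and elimination rules of intuitionistic
logic. They are the rules of~\cite[Table~1]{Mid20} that do not
mention~$\neg$.

A \emph{logic} is a set of sequents that is closed under the positive rules
and under substitution. The rules for the connectives and quantifiers
correspond to the equivalences in property~(a) of~\cite{Mid20}. A formula
$A$ is a \emph{theorem} of a logic if ${}\vdash A$ belongs to it. The
\emph{closure} of $\Gamma \vdash A$ is the sentence
$\forall \vec x\,(\bigwedge \Gamma \supset A)$. A sequent belongs to a
logic iff its closure is a theorem of that logic.

For a logic $L$ and a set of sentences $X$, the least logic that contains
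$L$ and has all members of $X$ as theorems is written $L + X$. A logic is
\emph{axiomatizable} if it is r.e. From enumerations of $L$ and $X$, an
enumeration of $L + X$ is obtained effectively.

\subsection{The logic \LPQ}
\label{subsect-lpq}

The truth values of \LPQ\ are $\vf < \vb < \vt$. A structure interprets the
predicate symbols by three-valued relations on a non-empty domain. Equality
has value $\vf$ on pairs of distinct elements and value $\vb$ or $\vt$ on
each pair $(d,d)$. The symbols $\wedge$ and $\forall$ are interpreted by
minimum, $\vee$ and $\exists$ by maximum, and $\F$ by $\vf$. Negation
exchanges $\vt$ and $\vf$ and fixes $\vb$. The value of $A \supset B$ is
$\vt$ if that of $A$ is $\vf$, and is the value of $B$ otherwise.

A formula \emph{holds} under an assignment if its value is not $\vf$. Thus
$\sn A$ has value $\vf$ if $A$ holds and value $\vt$ otherwise. A sequent
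is \emph{valid} in a structure if its conclusion holds under every
assignment under which its premises hold. The logic \LPQ\ consists of the
sequents valid in all structures. It has a sound and complete natural
deduction system~\cite[Theorem~1]{Mid20}, and adding the rule that infers
anything from $A$ and $\neg A$ yields classical logic, written
\FOCL~\cite[Section~3.4]{Mid20}.

The embedding of~\cite[Section~5]{Mid20} uses a new symbol $\overline{P}$
for each predicate symbol $P$ and for equality. The classical formula
$\emb{A}$ is obtained by moving negations inwards, with
$\neg(B \supset C)$ becoming $B \wedge \neg C$, and then replacing each
$\neg P(\vec x)$ by $\neg P(\vec x) \vee \overline{P}(\vec x)$. A classical
structure for the enlarged signature determines a three-valued one: $P$
gets value $\vf$ where $P$ is false, $\vb$ where $P$ and $\overline{P}$ are
both true, and $\vt$ elsewhere. Every three-valued structure arises in this
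way, and $A$ holds in it iff $\emb{A}$ is true in the classical structure.
Hence the compactness and L\"owenheim--Skolem theorems carry over to \LPQ.

\subsection{Maximality and boundedness}

A logic is \emph{paraconsistent} if it does not contain
$p, \neg p \vdash q$. A paraconsistent logic $L$ is
\begin{itemize}
\item
\emph{absolutely maximal} if no logic that properly contains $L$ is
paraconsistent;
\item
\emph{relatively maximal} if $L \subseteq \FOCL$ and $L + \{A\} = \FOCL$
for each classically valid sentence $A$ that is not a theorem of $L$.
\end{itemize}
These are the first-order forms of properties~(d) and~(c) of~\cite{Mid20}.
Extensions are required here to be logics in the above sense. Admitting
more extensions would not affect the negative results. The positive results
are meant with respect to this notion of extension.

For $n \geq 1$ and distinct unary symbols $P_0,\ldots,P_n$, let $\Bd_n$ be
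the sequent
\[
\pi,\; P_0(x_0),\ldots,P_n(x_n) \;\vdash\; \bigvee_{i \neq j} P_i(x_j).
\]
A logic is \emph{bounded} if it contains some $\Bd_n$, and
\emph{unbounded} otherwise. If equality is present, a logic contains
$\Bd_n$ iff it contains
\[
\pi \;\vdash\; \bigvee_{i \neq j} x_i = x_j ,
\]
which says that a contradiction leaves room for at most $n$ individuals.
For one direction, substitute $z = x_i$ for $P_i(z)$. For the other, use
the elimination rule for equality.

Every unbounded logic is paraconsistent, since $\Bd_1$ follows from
$p, \neg p \vdash q$. The logic \LPQ\ is unbounded, and so is every logic
contained in it.

\section{Non-Maximality of Axiomatizable Logics}
\label{sect-main}

The main result is proved in this section. First, classical sentences are
translated into axioms that can be added to an arbitrary logic. Then, an
independent sequence of such axioms is constructed.

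\subsection{Translation}

A \emph{test formula} is a classical formula without equality, built with
$\F$, $\wedge$, $\supset$, and $\forall$ from predicate symbols other than
$p$ and $q$. In test formulas, $\vee$ and $\exists$ are the usual
abbreviations. A test sentence is \emph{finitely valid} if it is true in
all finite classical structures.

For a test formula $\varphi$, let $\varphi^q$ be obtained by replacing $\F$
by $q$ and every other atomic formula $A$ by $(A \supset q) \supset q$.
This is the G\"odel--Gentzen translation into minimal logic, with $q$ as
falsum. The following facts are standard~\cite[Section~2.3]{TS00}:
\begin{itemize}
\item[(G1)]
if $\varphi$ follows classically from $\psi_1,\ldots,\psi_r$, then
$\psi_1^q,\ldots,\psi_r^q \vdash \varphi^q$ is derivable by the positive
rules;
\item[(G2)]
$\varphi^q$ and $(\varphi^q \supset q) \supset q$ are interderivable by the
positive rules.
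\end{itemize}
For a test sentence $\varphi$, put
\[
\Ax(\varphi) \;=\; \pi \supset \varphi^q .
\]
This sentence is classically valid, whatever $\varphi$ is.

\begin{lemma}
\label{lem-ax}
Let $\varphi$ be a test sentence.
\begin{enumerate}
\item
If $\varphi$ is classically valid, then $\Ax(\varphi)$ is a theorem of
every logic.
\item
If $\varphi$ is not finitely valid, then every logic with theorem
$\Ax(\varphi)$ is bounded.
\item
If $\varphi$ is finitely valid, then $\varphi^q$ holds in every finite
structure of \LPQ.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 follows from (G1).

For part~2, let $\mathbf{M}$ be a countermodel of $\varphi$ with domain
$\{0,\ldots,n\}$. As $\varphi$ has no equality, an element can be
duplicated, so we may assume $n \geq 1$. Define test formulas
\[
C_0(z) = \bigwedge_{1 \leq j \leq n} \sn P_j(z), \qquad
C_i(z) = P_i(z) \wedge \bigwedge_{1 \leq j < i} \sn P_j(z)
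\quad (1 \leq i \leq n).
\]
In any classical structure, each element $d$ satisfies $C_i$ for exactly
one $i$, say $i = h(d)$. For each symbol $Q$ of $\varphi$, of arity $r$
say, let
\[
\sigma Q = \bigvee_{(i_1,\ldots,i_r) \in Q^{\mathbf{M}}}
 \bigl(C_{i_1}(z_1) \wedge \cdots \wedge C_{i_r}(z_r)\bigr).
\]
Let $\Delta$ consist of all $P_i(x_i)$ and all $\sn P_i(x_j)$ with
$i \neq j$. Where $\Delta$ is true, $x_i$ satisfies $C_i$, so $h$ is onto
$\{0,\ldots,n\}$. Moreover, a tuple satisfies $\sigma Q$ iff its image
under $h$ lies in $Q^{\mathbf{M}}$. A surjection with this property
preserves and reflects formulas without equality, so $\sigma\varphi$ is
false there. Thus $\F$ follows classically from $\Delta$ and
$\sigma\varphi$. By (G1), every logic contains
$\Delta^q, (\sigma\varphi)^q \vdash q$.

Now let $\Ax(\varphi)$ be a theorem of $L$, and substitute $(\sigma Q)^q$
for each $Q$ in it. The consequent of the result differs from
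$(\sigma\varphi)^q$ only in having $((\sigma Q)^q \supset q) \supset q$ in
place of $(\sigma Q)^q$. These places lie under $\wedge$, $\supset$, and
$\forall$ only, where the positive rules allow interderivable formulas to
be exchanged. By (G2), $L$ contains $\pi \vdash (\sigma\varphi)^q$, and
hence $\pi, \Delta^q \vdash q$. Since $P_i(x_i)^q$ is derivable from
$P_i(x_i)$ and $(\sn P_i(x_j))^q$ from $P_i(x_j) \supset q$, the logic $L$
contains
\[
\pi,\; \{P_i(x_i) \mid i \leq n\},\; \{P_i(x_j) \supset q \mid i \neq j\}
\;\vdash\; q .
\]
Substitute $\bigvee_{i \neq j} P_i(x_j)$ for $q$. The premises of the last
group become theorems, and cutting them leaves $\Bd_n$.

For part~3, consider a finite structure of \LPQ. If $q$ holds in it, then
$\psi^q$ holds for every test formula $\psi$, by induction on $\psi$. If
$q$ does not hold, then $\varphi^q$ holds iff $\varphi$ is true in the
finite classical structure that interprets each symbol by the set of tuples
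at which it holds.
\qed
\end{proof}

Trakhtenbrot's theorem is used in the following effective form
(\cite{Tra53}; see also \cite[Section~2.1]{BGG97}).
\begin{itemize}
\item[(T)]
From a program $e$ and an input $i$, one can compute a test sentence
$\tau(e,i)$ that is classically valid if $e$ outputs $0$ on input $i$, and
that has a finite countermodel if $e$ outputs $1$ on input $i$.
\end{itemize}
The sentence is the negation of the usual description of a run that does
not output~$0$. Equality is removed by means of congruence axioms.

\subsection{Independent extensions}

In the next theorem, $N$ is the set of sequents that an acceptable
extension is not allowed to contain.

\begin{theorem}
\label{thm-main}
Let $L$ be an axiomatizable unbounded logic and let $N$ be an r.e.\ set of
sequents disjoint from $L$. Then there is a computable sequence
$\varphi_0,\varphi_1,\ldots$ of finitely valid test sentences such that the
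logics
\[
L_X = L + \{\Ax(\varphi_i) \mid i \in X\} \qquad (X \subseteq \Nat)
\]
have the following properties:
\begin{enumerate}
\item
each $L_X$ is unbounded, hence paraconsistent, and is disjoint from $N$;
\item
$L_X \subseteq L_Y$ iff $X \subseteq Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
As $L$ is unbounded, we may assume that $N$ contains every $\Bd_n$. For a
program $e$, write $A^e_i$ for $\Ax(\tau(e,i))$. Consider a search,
effective in $e$, that stops as soon as it has found one of the following:
\begin{itemize}
\item[(I)]
a member of $N$ in $L + \{A^e_i \mid i \in \Nat\}$;
\item[(II)]
a number $j$ such that $A^e_j$ is a theorem of
$L + \{A^e_i \mid i \neq j\}$.
\end{itemize}
By the recursion theorem, there is a program $e$ that acts as follows on
input $i$. It runs the search for $e$, which does not depend on $i$. If the
search stops with~(I), it outputs $0$. If the search stops with~(II) and
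the number $j$, it outputs $1$ if $i = j$ and $0$ otherwise. Put
$\varphi_i = \tau(e,i)$.

Suppose that the search stops with~(I). By (T), all $\varphi_i$ are valid,
so $L_{\Nat} = L$ by Lemma~\ref{lem-ax}(1). Then $L$ meets $N$, contrary to
assumption.

Suppose that it stops with~(II) and the number $j$. Then $\varphi_i$ is
valid for all $i \neq j$, so $L_{\Nat \setminus \{j\}} = L$, and
$\Ax(\varphi_j)$ is a theorem of $L$. But $\varphi_j$ has a finite
countermodel by (T). By Lemma~\ref{lem-ax}(2), $L$ is bounded, again
contrary to assumption.

So the search never stops. The failure of~(I) gives property~1. The failure
of~(II) shows that $\Ax(\varphi_j)$ is a theorem of $L_Y$ only if
$j \in Y$, which gives property~2. Finally, $L_{\Nat}$ is unbounded, so all
$\varphi_i$ are finitely valid by Lemma~\ref{lem-ax}(2).
\qed
\end{proof}

The proof does not use the rules for equality or $\F$. It also goes through
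unchanged if the language has function symbols, or if logics are required
to be closed under a further r.e.\ set of finitary rules.

\begin{corollary}
\label{cor-nogo}
An axiomatizable logic that is absolutely or relatively maximal is bounded.
\end{corollary}
\begin{proof}
Otherwise Theorem~\ref{thm-main} applies. It yields a classically valid
non-theorem $\Ax(\varphi_0)$ whose addition preserves paraconsistency.
\qed
\end{proof}

For \LPQ, the extensions can be made invisible both on finite structures
and on decidable fragments such as those discussed
in~\cite[Section~5.3]{Mid20}.

\begin{corollary}
\label{cor-many}
Let $D$ be a decidable set of sequents on which membership of \LPQ\ is
decidable. There are $2^{\aleph_0}$ paraconsistent logics between \LPQ\ and
\FOCL\ that are sound for all finite structures of \LPQ\ and agree with
\LPQ\ on $D$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm-main} with $N = D \setminus \LPQ$. The sequents
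valid in all finite structures form a logic, and by Lemma~\ref{lem-ax}(3)
each $\Ax(\varphi_i)$ is a theorem of it.
\qed
\end{proof}

\section{The Maximal Extensions of \LPQ}
\label{sect-class}

In this section, the maximal extensions of \LPQ\ are determined. First, a
construction of logics is given that is also used in
Section~\ref{sect-sharp}. Next, the extensions are listed. Then, their
complexity is established.

\subsection{Worlds}

Let $\Pi$ be a set of predicate symbols. A \emph{world} $W$ over $\Pi$
consists of a non-empty domain and a relation ``$A$ holds under the
assignment $\alpha$'', for formulas $A$ whose predicate symbols lie in
$\Pi$, such that:
\begin{itemize}
\item
all logical symbols except $\neg$ have their classical truth conditions;
\item
whether $A$ holds depends only on the values of its free variables;
\item
for each replacement $\rho$ of variables by variables, $\rho A$ holds under
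$\alpha$ iff $A$ holds under $\alpha \circ \rho$.
\end{itemize}
Every structure of \LPQ\ gives a world. Validity of sequents in a world is
defined as for structures. Let $\Log(W)$ be the set of all sequents $S$
such that every instance of $S$ with predicate symbols in $\Pi$ is valid
in~$W$.

\begin{lemma}
\label{lem-world}
$\Log(W)$ is a logic. If $W$ is given by a structure of \LPQ, then
$\Log(W)$ contains \LPQ.
\end{lemma}
\begin{proof}
Closure under substitution holds because an instance of an instance is an
instance. The positive rules preserve validity in $W$. Every instance of a
sequent is obtained, by a replacement of variables, from an instance whose
parameters avoid any given finite set of variables. So, for a given
application of a positive rule, it suffices to consider substitutions whose
parameters do not occur in it. Such a substitution turns it into an
application of the same rule. The second claim holds because \LPQ\ is
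closed under substitution.
\qed
\end{proof}

\subsection{Classification}

Let $m,k \in \Nat \cup \{\infty\}$ with $m + k \geq 1$. We write $\U_{m,k}$
for the countable structure over $\{p\}$ in which $p$ has value $\vb$, and
in which $x = x$ has value $\vt$ at $m$ elements and value $\vb$ at $k$
elements. Put
\[
M_{m,k} = \Log(\U_{m,k}), \qquad R_{m,k} = M_{m,k} \cap \FOCL .
\]
The two kinds of elements are defined by $\sn\neg(x = x)$ and
$\neg(x = x)$. So there are pure sentences saying that there are at least,
or at most, $j$ elements of either kind.

\begin{theorem}
\label{thm-class}
The absolutely maximal extensions of \LPQ\ are exactly the logics
$M_{m,k}$, and the relatively maximal ones are exactly the logics
$R_{m,k}$. In both families, different pairs $(m,k)$ give different logics.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-world}, these logics extend \LPQ. They are paraconsistent
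because $p, \neg p \vdash \F$ is not valid in $\U_{m,k}$. Two facts are
established first.

(i) \emph{Every paraconsistent extension $L$ of \LPQ\ lies in some
$M_{m,k}$.}
Let $T$ be the set of sentences that are theorems of $L$. If
$T \cup \{\pi\}$ had no model, then by compactness \LPQ\ would contain
$\Delta, \pi \vdash \F$ for some finite $\Delta \subseteq T$. Then $L$
would contain $\pi \vdash \F$ and would not be paraconsistent. So
$T \cup \{\pi\}$ has a countable model, and its reduct to $\{p\}$ is
isomorphic to some $\U_{m,k}$. The closure of each instance of a sequent of
$L$ belongs to $T$. Hence $L \subseteq M_{m,k}$.

(ii) \emph{If $R_{m,k} \subseteq M_{m',k'}$, then $(m,k) = (m',k')$.}
If the pairs differ, some pure sentence $C$ holds in $\U_{m,k}$ and not in
$\U_{m',k'}$. Then $\pi \supset C$ is a theorem of $R_{m,k}$ and not of
$M_{m',k'}$.

By (i) and (ii), every paraconsistent extension of $R_{m,k}$ lies in
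$M_{m,k}$. So $M_{m,k}$ is absolutely maximal, and by (i) no other
extension of \LPQ\ is.

Let $A$ be a classically valid sentence that is not a theorem of $R_{m,k}$.
Then $A$ is not a theorem of $M_{m,k}$, so $R_{m,k} + \{A\}$ is not
paraconsistent. As it lies between \LPQ\ and \FOCL, it equals \FOCL.
Conversely, let $L$ be a relatively maximal extension of \LPQ. By (i), $L$
lies in some $R_{m,k}$. If the inclusion were proper, adding the closure of
a sequent from $R_{m,k} \setminus L$ would give a logic inside $R_{m,k}$,
which is different from \FOCL. So $L = R_{m,k}$.
\qed
\end{proof}

\subsection{Complexity}

Completeness is meant with respect to many-one reductions. By the theorems
of Church and Trakhtenbrot, validity of test sentences is
$\Sigma^0_1$-complete and their finite validity is
$\Pi^0_1$-complete~\cite{BGG97}. For finite $m$ and $k$, let $C_{m,k}$ be a
pure sentence saying that there are exactly $m$ elements of the first kind
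and $k$ of the second.

\begin{theorem}
\label{thm-compl}
\mbox{}
\begin{enumerate}
\item
If $m + k$ is finite, then $M_{m,k} = \LPQ + \{C_{m,k}\}$ and
$R_{m,k} = \LPQ + \{\pi \supset C_{m,k}\}$. Both logics are bounded.
\item
If $m + k$ is infinite, then both logics are unbounded, $M_{m,k}$ is
$\Pi^0_1$-complete, and $R_{m,k}$ is complete for the class of differences
of two r.e.\ sets.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m + k$ be finite. The two axioms are theorems of the respective
logics, and they yield $\Bd_{m+k}$. With parameters, every two-valued
relation on $\U_{m,k}$ is definable from formulas $\sn\sn(z = y)$. Hence
every three-valued relation is definable in the form
$B \wedge (B' \vee p)$ with $B$ and $B'$ two-valued. So a sequent
$\Gamma \vdash A$ of $M_{m,k}$ is valid in every structure in which
$C_{m,k}$ holds, that is, \LPQ\ contains $C_{m,k}, \Gamma \vdash A$. This
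proves the first equation.

Now let $\Gamma \vdash A$ belong to $R_{m,k}$. Let $\Delta$ consist of the
sentences $(\exists \vec z\,(B \wedge \neg B)) \supset C_{m,k}$, where $B$
is $z = z$ or is $P(\vec z)$ for a symbol $P$ of the sequent. These are
theorems of $\LPQ + \{\pi \supset C_{m,k}\}$. In a model of $\Delta$,
either $C_{m,k}$ holds, or equality and all symbols of the sequent are
two-valued. In both cases the sequent is valid there. So \LPQ\ contains
$\Delta, \Gamma \vdash A$, which proves the second equation.

Let $m + k$ be infinite. Substituting $z = x_i$ for $P_i(z)$ refutes
$\Bd_n$ in $\U_{m,k}$, so both logics are unbounded. Through the embedding,
$\U_{m,k}$ amounts to a set with one unary predicate. The usual
back-and-forth argument therefore gives:
\begin{itemize}
\item[($*$)]
for $r \geq 1$, a sentence of quantifier rank at most $r$ holds in
$\U_{m,k}$ iff it holds in $\U_{\min(m,r),\min(k,r)}$.
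\end{itemize}
So validity in $\U_{m,k}$ is decidable. It follows that $M_{m,k}$ is
$\Pi^0_1$ and that $R_{m,k}$ is a difference of two r.e.\ sets.

If a test sentence $\psi$ is finitely valid, then by Lemma~\ref{lem-ax}(3)
all instances of $\psi^q$ are valid in all finite structures. By ($*$),
$\psi^q$ is then a theorem of $M_{m,k}$. Together with
Lemma~\ref{lem-ax}(2), this shows that $\Ax(\psi)$ is a theorem of
$M_{m,k}$ iff $\psi$ is finitely valid. Hence $M_{m,k}$ is
$\Pi^0_1$-complete.

Given test sentences $\varphi$ and $\psi$, let $\iota$ be a test sentence
saying that a binary symbol not in $\varphi$ is irreflexive, transitive,
and serial. Then $\iota \supset \varphi$ is finitely valid, so
$(\iota \supset \varphi)^q$ is a theorem of $M_{m,k}$. Moreover,
$(\iota \supset \varphi)^q$ is classically valid iff $\varphi$ is, because
a test sentence with a countermodel has an infinite one. Consequently,
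\[
(\iota \supset \varphi)^q \wedge \Ax(\psi)
\]
is a theorem of $R_{m,k}$ iff $\varphi$ is valid and $\psi$ is finitely
valid. The set of such pairs $(\varphi,\psi)$ is complete for differences
of two r.e.\ sets.
\qed
\end{proof}

Part~1 shows that the exception in Corollary~\ref{cor-nogo} occurs, for
every value of the bound.

\section{Sharpness of the Negative Result}
\label{sect-sharp}

Besides unboundedness, Theorem~\ref{thm-main} assumes that $N$ is r.e.,
that $L$ is r.e., and that implication is present. These three assumptions
are examined in turn below.

\subsection{A co-r.e.\ set of forbidden sequents}

Let $N_0$ be the set of all sequents $\pi \vdash C$ such that $C$ is a
sentence without $\neg$ and $p$ that is not classically valid. A logic
avoids $N_0$ if a contradiction never yields an unrelated negation-free
sentence beyond those of classical logic. The set $N_0$ is co-r.e.

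Let $L_{\mathrm{c}} = \LPQ + \{\forall x\, \sn\neg(x = x)\}$. As the added
axiom is pure, $L_{\mathrm{c}}$ consists of the sequents valid in all
structures with two-valued equality. It is axiomatizable, unbounded, and
contained in \FOCL.

\begin{theorem}
\label{thm-cons}
The logic $L_{\mathrm{c}}$ is disjoint from $N_0$, and every logic that
properly contains it meets $N_0$. In the language without equality, the
same is true of \LPQ\ itself.
\end{theorem}
\begin{proof}
A classical countermodel of $C$, with $p$ given the value $\vb$, refutes
$\pi \vdash C$. So $L_{\mathrm{c}}$ is disjoint from $N_0$.

Let $L \supsetneq L_{\mathrm{c}}$ and let the sentence $A$ be a theorem of
$L$ but not of $L_{\mathrm{c}}$. After renaming, $p$ does not occur in $A$.
For the symbols $P$ of $A$, choose distinct symbols $\overline{P}$ that
differ from $p$ and do not occur in $A$, and put
\[
\sigma P = \sn\sn P(\vec z) \wedge (\sn \overline{P}(\vec z) \vee p).
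\]
Let $C$ be $\emb{A}$, with $\sn$ written for $\neg$ and with $\F$ written
for the new symbol belonging to equality.

Consider a structure with two-valued equality in which $p$ has value $\vb$.
There $\sigma P$ holds iff $P$ holds, $\neg\sigma P$ holds iff
$\sn P \vee \overline{P}$ holds, and $\neg(x = y)$ holds iff $\sn(x = y)$
holds. Moving negations inwards does not affect whether a formula holds, so
$\sigma A$ holds iff $C$ holds. Thus $L_{\mathrm{c}}$ contains
$\pi, \sigma A \vdash C$, and $L$ contains $\pi \vdash C$.

It remains to refute $C$ classically. Take a countermodel $\mathbf{A}$ of
$A$ with two-valued equality. On its domain, make $P$ true exactly where it
holds in $\mathbf{A}$, make $\overline{P}$ true exactly where $P$ has value
$\vb$ in $\mathbf{A}$, and give $p$ the value $\vb$. Then $\sigma P$ takes
the values that $P$ takes in $\mathbf{A}$. So $\sigma A$ does not hold, and
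neither does $C$. All symbols of $C$ are two-valued in this structure, so
$\pi \vdash C$ belongs to $N_0$.

The same proof applies without equality.
\qed
\end{proof}

\subsection{Logics that are not axiomatizable}

By Theorem~\ref{thm-compl}, every unbounded maximal extension of \LPQ\
computes the halting problem. For logics in general, the exact requirement
is weaker.

A set has \emph{PA degree} if it computes a complete consistent extension
of Peano arithmetic. Equivalently, it computes a set that separates the
pairs $(e,i)$ for which program $e$ outputs $0$ on input $i$ from those for
which it outputs $1$. Equivalently again, it computes a member of every
non-empty $\Pi^0_1$ class of subsets of $\Nat$. Some sets of PA degree are
low, and hence do not compute the halting problem. For these facts,
see~\cite{JS72,Soa16}.

\begin{theorem}
\label{thm-pa}
A set computes an unbounded, absolutely maximal logic in the language of
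\LPQ\ iff it has PA degree. The logic can be chosen to have
$p \vee \neg p$ as a theorem. In particular, there is such a logic of low
degree.
\end{theorem}

The proof uses Henkin's idea of witnesses, applied to substitutions instead
of individuals. For $i \geq 1$, let $T_i$ be the sentence
$\F \supset (\F \supset \cdots (\F \supset \F))$ with $i$ implications. Fix
a computable list $A_0,A_1,\ldots$ of all sentences.

\begin{lemma}
\label{lem-henkin}
There are a computable sequence of pure sentences $A_s^*$, with $A_s^*$ an
instance of $A_s$, and a world $W$ over $\emptyset$ with domain $\Nat$,
such that $\Log(W)$ contains ${}\vdash p \vee \neg p$,\;
${}\vdash T_1 \wedge \neg T_1$, and all sequents $A_s^* \vdash A_s$.
\end{lemma}
\begin{proof}
A \emph{shape} is a formula whose free variable occurrences are, from left
to right, $z_1,\ldots,z_n$ for some $n \geq 0$. Each formula is
$H(\vec x)$ for a unique shape $H$ and a unique list of variables $\vec x$.
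A \emph{free model} consists of a classical interpretation of the predicate
symbols on $\Nat$ and a relation $G(H) \subseteq \Nat^n$ for each shape $H$
with $n$ free variables. In it, $\neg H(\vec x)$ holds under $\alpha$ iff
$H(\vec x)$ does not hold or $\alpha(\vec x) \in G(H)$. The other logical
symbols are read classically. In the same way, a choice of $G$ on the pure
shapes gives a world over $\emptyset$ in which excluded middle is valid.
The world $W$ will be of this kind.

Consider the pure shapes
\[
K_{i,n} = T_i \wedge (\exists y\; y = z_1) \wedge \cdots \wedge
          (\exists y\; y = z_n).
\]
They contain no negation and hold everywhere, so $\neg K_{i,n}$ defines
$G(K_{i,n})$. By recursion on $s$, choose computably distinct numbers
$i(P)$ for the predicate symbols $P$ of $A_s$, greater than the lengths of
$T_1$, $A_s$, and all $A_t^*$ with $t < s$. For $P$ of arity $n$, put
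$\sigma_s P = \neg K_{i(P),n}$, and let $A_s^* = \sigma_s A_s$.

The substitution $\sigma_s$ maps the shapes of subformulas of $A_s$ to pure
shapes, and it does so injectively. To see this, suppose that $\sigma_s B$
is $\neg K_{i(P),n}(\vec x)$ for a subformula $B$ of $A_s$. If $B$ were
$\neg B'$, then $\sigma_s B'$ would contain no negation. So $B'$ would be
pure and equal to $K_{i(P),n}(\vec x)$, which is too long. Hence $B$ is
$P(\vec x)$. Therefore any subformula $B$ can be recovered from
$\sigma_s B$ by parsing from the root.

The relations $G(H)$ are now fixed in stages. Initially, $G(T_1)$ is made
to contain the empty tuple. Before stage $s$, $G$ has been fixed on $T_1$
and on the shapes of subformulas of the $A_t^*$ with $t < s$. Suppose that
some free model $\mathbf{B}$ agrees with $G$ on these shapes and refutes
$A_s$. Then choose one and put
\[
G(K_{i(P),n}) = P^{\mathbf{B}}, \qquad G(\sigma_s H) = G^{\mathbf{B}}(H)
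\]
for all symbols $P$ of $A_s$ and all shapes $H$ of subformulas of $A_s$.

These stipulations do not conflict. For pure $H$ we have $\sigma_s H = H$,
and $\mathbf{B}$ respects the earlier choices. All other shapes on the
left are longer than these and than those fixed earlier. They are pairwise
distinct, by injectivity and because $\sigma_s H$ contains a negation when
$H$ is not pure. By induction on subformulas $B$ of $A_s$, the formula
$\sigma_s B$ holds under $G$ exactly where $B$ holds in $\mathbf{B}$. So
$A_s^*$ does not hold.

Whether or not $\mathbf{B}$ exists, the stage ends by giving the empty
relation to the shapes of subformulas of $A_s^*$ that are still open. After
all stages, the remaining pure shapes get the empty relation too. This
defines $W$, and $T_1 \wedge \neg T_1$ holds in it.

Finally, suppose that a pure instance $\sigma A_s$ fails in $W$ for some
values of the parameters. With these values fixed, define a free model
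$\mathbf{B}$ as follows. Let $P^{\mathbf{B}}$ be the relation defined by
$\sigma P$ in $W$. Let $G^{\mathbf{B}}(H)$ be $G(H)$ if $H$ is pure, and
the relation defined by $\neg\sigma H$ in $W$ otherwise. By induction, a
formula $B$ holds in $\mathbf{B}$ exactly where $\sigma B$ holds in $W$.
The step for negation uses that $\neg\sigma B$ holds wherever $\sigma B$
does not. So $\mathbf{B}$ refutes $A_s$ and agrees with $G$ on all pure
shapes. A suitable free model was therefore available at stage $s$, and
$A_s^*$ does not hold in $W$. This shows that $A_s^* \vdash A_s$ belongs to
$\Log(W)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-pa}]
Let $L$ be an unbounded logic. By (T) and Lemma~\ref{lem-ax}, the sentence
$\Ax(\tau(e,i))$ is a theorem of $L$ if $e$ outputs $0$ on input $i$, and
is not if $e$ outputs $1$. So every set that computes $L$ has PA degree.

For the converse, let $\mathcal{C}$ be the class of all logics $L$ such
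that:
\begin{itemize}
\item
$L$ contains the sequents listed in Lemma~\ref{lem-henkin};
\item
for each $n \geq 1$, the sentence
$\exists x_0 \cdots \exists x_n \bigwedge_{i \neq j} \sn(x_i = x_j)$ is a
theorem of $L$;
\item
for each pure sentence $C$, the logic $L$ contains ${}\vdash C$ or
$C \vdash \F$;
\item
$\F$ is not a theorem of $L$.
\end{itemize}
This is a $\Pi^0_1$ class of sets of sequents, and it contains $\Log(W)$.
So every set of PA degree computes some $L \in \mathcal{C}$.

If $L$ contained $\Bd_n$, then substituting $T_1$ for $p$ would make
$\bigvee_{i \neq j} x_i = x_j$ a theorem. By the second condition, $\F$
would then be a theorem. So $L$ is unbounded.

Let $L' \supsetneq L$ be a logic. Some $A_s$ is a theorem of $L'$ but not
of $L$. Then $A_s^*$ is not a theorem of $L$, so $L$ contains
$A_s^* \vdash \F$. But $A_s^*$ is a theorem of $L'$ by substitution. Hence
$\F$ is a theorem of $L'$, and $L'$ is not paraconsistent.
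\qed
\end{proof}

\subsection{Logics without implication}

In this subsection, $\supset$ and $\F$ are removed from the language,
together with their rules. What remains of \LPQ\ is LPQ with equality.
Logics, worlds, boundedness, and absolute maximality are defined as before,
and Lemma~\ref{lem-world} holds with the same proof.

Let $W_0$ be the world over $\emptyset$ given by $\U_{0,\infty}$. Its
domain $U$ is infinite, and $x = x$ has value $\vb$ at every element. In
particular, $\neg(x = y)$ holds everywhere.

\begin{theorem}
\label{thm-lpq}
In the language without $\supset$ and $\F$, the logic $\Log(W_0)$ is a
decidable, unbounded, absolutely maximal extension of LPQ.
\end{theorem}

The proof rests on the fact that a universal quantifier in a positive
formula can be tested at a single fresh element, an idea also found
in~\cite{Koz81}. A formula is \emph{positive} if it is built from atomic
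formulas with $\wedge$, $\vee$, $\forall$, and $\exists$. A \emph{flat} is
a non-empty subset of some $U^n$ defined by finitely many equations
$z_i = z_j$ and $z_i = a$ with $a \in U$. A set is \emph{closed} if it is a
finite, possibly empty, union of flats.

Non-empty intersections of flats are flats. So are their images and
non-empty preimages under maps
$(z_1,\ldots,z_n) \mapsto (z_{i_1},\ldots,z_{i_r})$. Moreover:
\begin{itemize}
\item[(Irr)]
a flat contained in a finite union of flats is contained in one of them.
\end{itemize}
Indeed, give the independent coordinates of the flat distinct values that
occur in none of the equations involved. Any of these equations that is
true at the resulting point is true on the whole flat.

\begin{lemma}
\label{lem-flat}
Interpret the predicate symbols classically by closed sets. Let $A$ be a
positive formula with $\ell$ occurrences of atomic formulas, and let
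$[A] \subseteq U^n$ be the set that it defines.
\begin{enumerate}
\item
$[A]$ is closed.
\item
If $\Phi \subseteq [A]$ is a flat, then the interpretations can be replaced
by closed subsets, made up of at most $\ell$ flats in total, in such a way
that $\Phi \subseteq [A]$ remains true.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are proved by induction on $A$. In part~1, only $\forall y\,B$
needs attention. By (Irr), a line $\{\vec a\} \times U$ lies in $[B]$ iff
it lies in one of the flats that make up $[B]$. A flat containing such a
line has the form $\Psi \times U$. So $[\forall y\,B]$ is the union of the
corresponding flats $\Psi$.

In part~2, an equation needs no flat, and $P(\vec x)$ needs only the image
of $\Phi$ in the interpretation of $P$. For a conjunction, take the union
of the interpretations obtained for the two conjuncts. This works because
positive formulas are monotone. For a disjunction, part~1 and (Irr) show
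that $\Phi$ lies in the set defined by one disjunct. For $\forall y\,B$,
apply the induction hypothesis to $\Phi \times U$. For $\exists y\,B$,
(Irr) shows that $\Phi$ lies in the projection of one flat
$\Psi \subseteq [B]$. Then $\Psi \cap (\Phi \times U)$ is a flat that
projects onto $\Phi$, and the induction hypothesis is applied to it.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-lpq}]
By Lemma~\ref{lem-world}, $\Log(W_0)$ is a logic that extends LPQ.
Substituting $\forall x\; x = x$ for $p$ and $z = x_i$ for $P_i(z)$ refutes
$\Bd_n$, so it is unbounded.

For a formula $A$, let $A^+$ be obtained by moving negations inwards and
then replacing $\neg(x = y)$ by $x = x$ and $\neg P(\vec x)$ by
$P^-(\vec x)$, with $P^-$ a new symbol. Then $A^+$ is positive. A pure
formula $A$ holds in $W_0$ exactly where $A^+$ is classically true. By
Lemma~\ref{lem-flat}(1), it therefore defines a closed set, also when some
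of its variables are fixed as parameters.

\emph{Maximality.}
A logic $L \supsetneq \Log(W_0)$ contains a pure sequent $\Gamma \vdash A$
that is not valid in $W_0$. After identifying variables, we may assume that
it fails under an assignment that is injective on its $n$ free variables.
The set defined by a premise is closed and invariant under permutations of
$U$, so it contains all injective tuples. Together with the proper flats
$z_i = z_j$, it covers $U^n$. By (Irr), it equals $U^n$. So all premises
are theorems of $\Log(W_0)$, and $\forall \vec x\,A$ is a theorem of $L$.
This pure sentence does not hold in $W_0$, so $\Log(W_0)$ contains
$\forall \vec x\,A \vdash q$. Hence $q$ is a theorem of $L$, and $L$ is not
paraconsistent.

\emph{Decidability.}
Each closed set $X$ is defined with parameters by a disjunction $C_X$ of
conjunctions of equations, one conjunction for each flat. Here
$\forall x \forall y\; x = y$ serves as the empty disjunction and
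$\forall x\; x = x$ as the empty conjunction. The formula $C_X$ takes only
the values $\vf$ and $\vb$ in $W_0$, so $\neg C_X$ holds everywhere.

Suppose that $\Gamma \vdash A$ has a pure instance, under $\sigma$ say,
that fails under some assignment. Interpret $P$ and $P^-$ by the closed
sets on which $\sigma P$ and $\neg\sigma P$ hold. Then $B^+$ is true for
each $B \in \Gamma$, and $A^+$ is false. The interpretations of $P$ and
$P^-$ cover the whole space, so by (Irr) at least one of them is the whole
space. Mark one such symbol for each $P$.

Apply Lemma~\ref{lem-flat}(2) to each $B^+$ and the one-point flat given by
the assignment, and take the union of the resulting interpretations. Then
restore the marked symbols to the whole space. By monotonicity, the
formulas $B^+$ are still true and $A^+$ is still false. Each unmarked
symbol is now interpreted by a union $X$ of at most $\ell$ flats, where
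$\ell$ is the number of occurrences of atomic formulas in $\Gamma$. This
interpretation is produced by substituting $C_X$ for $P$ if $P^-$ is
marked, and $\neg C_X$ for $P$ if $P$ is marked.

Thus a sequent outside $\Log(W_0)$ is refuted by a substitution of this
special form. A flat in $U^n$ is defined by at most $n$ equations. So, up
to the names of the parameters, only finitely many such substitutions have
to be tried, and they can be listed from the sequent. Validity in $W_0$ is
decidable by ($*$). Hence $\Log(W_0)$ is decidable.
\qed
\end{proof}

\section{Concluding Remarks}
\label{sect-concl}

It has been shown that the restriction of the two maximality properties of
\LPQ\ to its propositional fragment cannot be removed by choosing another
negation or adding axioms. An axiomatizable logic with the positive rules
can have one of these properties only if a contradiction bounds the number
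of distinguishable individuals. For the extensions of \LPQ, the price of
maximality without such a bound has been determined exactly.

Theorem~\ref{thm-cons} suggests a replacement for maximality at the
first-order level: no proper extension should be possible without a
contradiction yielding an unrelated negation-free sentence that is not
classically valid. With two-valued equality, \LPQ\ meets this requirement.
The requirement refers to classical invalidity, which is not r.e., and
Theorem~\ref{thm-main} shows that no r.e.\ list of forbidden sequents can
take its place.

The logics constructed for Theorems~\ref{thm-pa} and~\ref{thm-lpq} have
contradictory theorems, so they are not contained in classical logic and
concern absolute maximality only. Whether an unbounded, relatively maximal
logic can fail to compute the halting problem is not settled here. By
Theorems~\ref{thm-class} and~\ref{thm-compl}, such a logic could not
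extend \LPQ.

\begin{thebibliography}{99}

\bibitem{AAZ11}
Arieli, O., Avron, A., Zamansky, A.:
Ideal paraconsistent logics.
Studia Logica \textbf{99}, 31--60 (2011)

\bibitem{BC04}
Batens, D., De Clercq, K.:
A rich paraconsistent extension of full positive logic.
Logique et Analyse \textbf{185--188}, 227--257 (2004)

\bibitem{BGG97}
B\"orger, E., Gr\"adel, E., Gurevich, Y.:
The Classical Decision Problem. Springer (1997)

\bibitem{CM02}
Carnielli, W.A., Marcos, J.:
A taxonomy of C-systems. arXiv:math/0108036 (2001)

\bibitem{CEGG19}
Coniglio, M.E., Esteva, F., Gispert, J., Godo, L.:
Maximality in finite-valued {\L}ukasiewicz logics defined by order filters.
arXiv:1803.09815 (2018)

\bibitem{JS72}
Jockusch, C.G., Soare, R.I.:
$\Pi^0_1$ classes and degrees of theories.
Transactions of the American Mathematical Society \textbf{173}, 33--56
(1972)

\bibitem{Koz81}
Kozen, D.:
Positive first-order logic is NP-complete.
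IBM Journal of Research and Development \textbf{25}, 327--332 (1981)

\bibitem{Kri62}
Kripke, S.A.:
``Flexible'' predicates of formal number theory.
Proceedings of the American Mathematical Society \textbf{13}, 647--650
(1962)

\bibitem{Mid20}
Middelburg, C.A.:
A classical-logic view on a paraconsistent logic.
arXiv:2008.07292 (first version 2020)

\bibitem{Mos61}
Mostowski, A.:
A generalization of the incompleteness theorem.
Fundamenta Mathematicae \textbf{49}, 205--232 (1961)

\bibitem{Pri79}
Priest, G.:
The logic of paradox.
Journal of Philosophical Logic \textbf{8}, 219--241 (1979)

\bibitem{Soa16}
Soare, R.I.:
Turing Computability: Theory and Applications. Springer (2016)

\bibitem{Tra53}
Trakhtenbrot, B.A.:
On recursive separability (in Russian).
Doklady Akademii Nauk SSSR \textbf{88}, 953--956 (1953)

\bibitem{TS00}
Troelstra, A.S., Schwichtenberg, H.:
Basic Proof Theory, 2nd edn. Cambridge University Press (2000)

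\bibitem{Yav97}
Yavorsky, R.E.:
Logical schemes for first order theories.
In: Logical Foundations of Computer Science. LNCS, vol.~1234. Springer
(1997)

\end{thebibliography}

\end{document}
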